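# A SHORT PROOF OF THE WEAK CONVERGENCE OF EMPIRICAL PROCESSES OF ρ-MIXING SEQUENCES WITH $\sum 2^{j/2}\rho(2^j)<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of Lu's theorem (Chin. Ann. of Math. 5B (4), 1984) that the empirical process of a strictly stationary ρ-mixing sequence with uniform marginals converges weakly when $\rho(n)=O(n^{-1/2-\theta})$, $\theta>0$. One application of Lindeberg's method yields both the finite-dimensional convergence and the tightness, so no Rosenthal-type inequality and no separate central limit theorem are needed. The proof works whenever $\sum_j2^{j/2}\rho(2^j)<\infty$. It also establishes the absolute convergence of the covariance series, which Lu assumed.

---

Throughout, $\{\xi_n\}_{n\in\mathbb Z}$ is a strictly stationary sequence whose terms are uniformly distributed on $[0,1]$. We write $\mathscr F_a^b$ for the σ-field generated by the $\xi_k$ with $a\le k\le b$, $\|\cdot\|$ for the $L^2$ norm, and $[x]$ for the integer part of $x$. The coefficient $\rho(n)$ is the supremum of the correlations between square integrable variables measurable with respect to $\mathscr F_{-\infty}^0$ and $\mathscr F_n^\infty$ respectively. By stationarity, for all $l$ and all $n\ge1$,

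$$|\operatorname{Cov}(\zeta,\eta)|\le\rho(n)\|\zeta\|\,\|\eta\|\qquad\big(\zeta\in L^2(\mathscr F_{-\infty}^{l}),\ \eta\in L^2(\mathscr F_{l+n}^{\infty})\big).\tag{1}$$

With $g_t=I_{[0,t]}-t$, the empirical process is the random element

$$Y_n(t)=n^{-1/2}\sum_{i=1}^n g_t(\xi_i)\qquad(0\le t\le1)$$

of the Skorokhod space $D[0,1]$. Its limiting covariance will be

$$\Gamma(s,t)=Eg_s(\xi_0)g_t(\xi_0)+\sum_{k=1}^\infty Eg_s(\xi_0)g_t(\xi_k)+\sum_{k=1}^\infty Eg_s(\xi_k)g_t(\xi_0).\tag{2}$$

Extending Yoshihara's theorem [2] on φ-mixing sequences, Lu [3, Theorem 1] showed that $Y_n$ has a Gaussian weak limit if $\rho(n)=O(n^{-1/2-\theta})$ and the series in (2) converge absolutely. The rate was later relaxed to $\sum_j\rho(2^j)<\infty$; see Shao and Yu [4], and see Ben Hariz [5] for classes of functions. The method of [3] and [4] has two separate ingredients. The finite-dimensional distributions are handled by a central limit theorem for ρ-mixing sequences, such as Ibragimov's [6]. Tightness comes from an inequality for moments of order greater than two, obtained by recursion on the length of the sum. This is the long estimate in [3], and it is Shao's Rosenthal-type inequality [7] in [4].

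Here one elementary estimate replaces both ingredients. The point is that the error in the normal approximation of $n^{-1/2}\sum f(\xi_i)$ can be made proportional to the variance of $f$. For an increment of $Y_n$, the error is then at most a multiple of the length of the interval, so it can be summed over a dyadic partition. The only fourth moment that we need is that of a normal variable.

The individual tools are not new. Lindeberg's method was developed for dependent variables by Rio [8] and by Bardet, Doukhan, Lang and Ragache [9], among others. Blocks without gaps occur in Newman's central limit theorem [10]. Dyadic splitting is standard for ρ-mixing sequences [6], and inequality (5) below is a variant, for Lipschitz functions of the past, of the dyadic bound on conditional expectations of sums used by Peligrad, Utev and Wu [11]. The last step is the usual chaining, with the monotonicity argument of [1, §22].

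**Theorem.** *Let $\{\xi_n\}$ be strictly stationary with uniform marginals on $[0,1]$, and suppose that*

$$R:=1+\sum_{j=0}^\infty2^{j/2}\rho(2^j)<\infty,\tag{3}$$

*as is the case when $\rho(n)=O(n^{-1/2-\theta})$ for some $\theta>0$. Then the series in (2) converge absolutely, and $Y_n$ converges weakly in $D[0,1]$ to a centred Gaussian process $Y$ with continuous paths and covariance $\Gamma$.*

*Proof.* We first prove two lemmas. In both, $f:[0,1]\to[-1,1]$ is a Borel function with $\int_0^1f=0$, and

$$z_i=f(\xi_i),\qquad\sigma=\|z_0\|,\qquad S_l=z_1+\dots+z_l\quad(S_l=0\text{ for }l\le0).$$

**Lemma 1.** *Assume (3). For all $l\ge0$, $m\ge1$ and all choices of signs,*

$$\sum_{k\in\mathbb Z}|Ez_0z_k|\le R^2\sigma^2,\qquad\Big\|\sum_{i=1}^m\pm z_{l+i}\Big\|\le R\sigma\sqrt m.\tag{4}$$

*If $u:\mathbb R\to\mathbb R$ is Lipschitz with constant $a$ and $\eta\in L^2(\mathscr F_{l+1}^\infty)$, then*

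$$|\operatorname{Cov}(u(S_l),\eta)|\le R^2a\sigma\|\eta\|.\tag{5}$$

*Proof.* Put $A_m=\sum_{|k|<m}|Ez_0z_k|$. Expanding the square gives $\|\sum_{i=1}^m\pm z_{l+i}\|^2\le mA_m$. Give $z_k$ the sign of $Ez_0z_k$ and apply (1):

$$A_{2m}-A_m=2E\Big(z_0\sum_{k=m}^{2m-1}\pm z_k\Big)\le2\rho(m)\sigma\sqrt{mA_m}.$$

Hence $\sqrt{A_{2m}}\le\sqrt{A_m}+\sigma\sqrt m\,\rho(m)$. Since $A_1=\sigma^2$, summing over $m=1,2,4,\dots$ gives $\sup_mA_m\le R^2\sigma^2$. This proves (4).

For (5), use the finite telescoping sum

$$u(S_l)-u(0)=\sum_{j\ge0}\big\{u(S_{l+1-2^j})-u(S_{l+1-2^{j+1}})\big\}.$$

Its $j$-th term is $\mathscr F_{-\infty}^{l+1-2^j}$-measurable, and by (4) it has norm at most $aR\sigma2^{j/2}$. By (1), its covariance with $\eta$ is at most $aR\sigma2^{j/2}\rho(2^j)\|\eta\|$ in absolute value. Summing over $j$ gives (5). ∎

**Lemma 2.** *Assume (3), and let $N$ be a standard normal variable. There are numbers $v_n=v_n(f)\in[0,R^2\sigma^2]$, converging to $v=\sum_{k\in\mathbb Z}Ez_0z_k$, such that*

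$$\big|Eh(S_n/\sqrt n)-Eh(\sqrt{v_n}\,N)\big|\le5R^3M\sigma^2n^{-1/6}\tag{6}$$

*for every $n\ge1$ and every $h\in C^3(\mathbb R)$ with $h,h'$ bounded and $|h''|,|h'''|\le M$.*

*Proof.* Let $m=[n^{1/3}]$. Cut $\{1,\dots,n\}$ into $q\le2n/m$ consecutive blocks of length $m$, the last possibly shorter. Let $X_j$ be the sum of $z_i/\sqrt n$ over the $j$-th block, and put $v_n=\sum_jEX_j^2$. From $|f|\le1$ and (4),

$$|X_j|\le n^{-1/6},\qquad\|X_j^2\|\le\|X_j\|\le R\sigma\sqrt{m/n},\qquad v_n\le R^2\sigma^2.\tag{7}$$

As $n\to\infty$, we have $ES_m^2/m=\sum_{|k|<m}(1-|k|/m)Ez_0z_k\to v$ and $(q-1)m/n\to1$. Therefore $v_n=(q-1)ES_m^2/n+EX_q^2\to v$.

Take centred normal variables $G_1,\dots,G_q$, independent of one another and of $\{\xi_i\}$, with $EG_j^2=EX_j^2$. Put

$$U_j=X_1+\dots+X_{j-1}=S_{(j-1)m}/\sqrt n,\qquad h_j(x)=Eh(x+G_{j+1}+\dots+G_q).$$

The difference in (6) equals $\sum_{j=1}^q\Delta_j$, where $\Delta_j=Eh_j(U_j+X_j)-Eh_j(U_j+G_j)$. We have $|h_j''|,|h_j'''|\le M$. Since $G_j$ is independent of $U_j$ and has the same first two moments as $X_j$, Taylor's formula at $U_j$ gives

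$$|\Delta_j|\le|\operatorname{Cov}(h_j'(U_j),X_j)|+\tfrac12|\operatorname{Cov}(h_j''(U_j),X_j^2)|+\tfrac M6\big(E|X_j|^3+E|G_j|^3\big).$$

By (5) with $a=M/\sqrt n$, together with (7), each of the two covariances is at most $R^3M\sigma^2\sqrt m/n$ in absolute value. By (7) again,

$$E|X_j|^3\le n^{-1/6}EX_j^2,\qquad E|G_j|^3\le2\|X_j\|^3\le2n^{-1/6}EX_j^2.$$

Thus

$$\sum_{j=1}^q|\Delta_j|\le3R^3M\sigma^2m^{-1/2}+\tfrac12R^2M\sigma^2n^{-1/6},$$

and (6) follows because $m\ge n^{1/3}/2$ and $R\ge1$. ∎

We return to the theorem. Choose signs as in Lemma 1, and use (1) and then (4) with $f=g_t$:

$$\sum_{k=m}^{2m-1}|Eg_s(\xi_0)g_t(\xi_k)|=E\Big(g_s(\xi_0)\sum_{k=m}^{2m-1}\pm g_t(\xi_k)\Big)\le R\sqrt m\,\rho(m).$$

Summing over $m=1,2,4,\dots$, and exchanging $s$ and $t$, shows that both series in (2) converge absolutely.

Next apply Lemma 2 to a finite combination $f=\sum_ic_ig_{t_i}$ with $\sum_i|c_i|\le1$. It shows that $\sum_ic_iY_n(t_i)$ converges in law to a centred normal variable, possibly degenerate, with variance $v=\sum_{i,k}c_ic_k\Gamma(t_i,t_k)$. By the Cramér–Wold device, the finite-dimensional distributions of $Y_n$ converge to the centred Gaussian ones with covariance $\Gamma$.

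For tightness we apply the same lemma to $f=g_t-g_s$ with $s<t$, for which $\sigma^2\le t-s$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $[-\frac12,\frac12]$ and $1$ outside $(-1,1)$. Then $I_{\{|x|\ge1\}}\le\psi(x)\le16x^4$. Taking $h(x)=\psi(x/\lambda)$ in (6), with $0<\lambda\le1$, and using $EN^4=3$, we get

$$P\{|Y_n(t)-Y_n(s)|\ge\lambda\}\le K\lambda^{-4}\big(\sigma^4+\sigma^2n^{-1/6}\big),\tag{8}$$

where $K$ depends only on $R$. If $t-s\ge1/n$, the right side is at most $2K\lambda^{-4}(t-s)^{7/6}$.

Let $J\ge1$, $n\ge2^J$ and $L=[\log_2n]$, so that $1/n\le2^{-L}<2/n$. Let $B$ be the event that

$$|Y_n(i2^{-j})-Y_n((i-1)2^{-j})|<j^{-2}\qquad\text{for all }J\le j\le L,\ 1\le i\le2^j.$$

By (8), $P(B^c)\le2K\sum_{j\ge J}j^82^{-j/6}$.

Suppose that $B$ occurs, and for $t\in[0,1]$ write $t_j=2^{-j}[2^jt]$. Each difference $t_j-t_{j-1}$ is $0$ or $2^{-j}$, so

$$|Y_n(t_L)-Y_n(t_J)|\le\sum_{j>J}j^{-2}\le1/J.$$

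If $t=1$, then $t_L=t$. If $t<1$, then, because $Y_n(t)+\sqrt n\,t$ is nondecreasing in $t$,

$$-\frac2{\sqrt n}\le Y_n(t)-Y_n(t_L)\le Y_n(t_L+2^{-L})-Y_n(t_L)+\frac2{\sqrt n}\le\frac1J+\frac2{\sqrt n}.$$

Hence $|Y_n(t)-Y_n(t_J)|\le2/J+2/\sqrt n$ for all $t$. When $|s-t|\le2^{-J}$, the points $s_J$ and $t_J$ are equal or differ by $2^{-J}$, so $|Y_n(s_J)-Y_n(t_J)|\le1/J$. We have shown that, for all $n\ge2^J$,

$$P\Big\{\sup_{|s-t|\le2^{-J}}|Y_n(t)-Y_n(s)|>\frac5J+\frac4{\sqrt n}\Big\}\le2K\sum_{j\ge J}j^82^{-j/6}.$$

The right side tends to $0$ as $J\to\infty$. Consequently, for every $\varepsilon>0$,

$$\lim_{\delta\downarrow0}\,\limsup_{n\to\infty}P\Big\{\sup_{|s-t|\le\delta}|Y_n(t)-Y_n(s)|\ge\varepsilon\Big\}=0.\tag{9}$$

By the standard criterion [1, Theorem 15.5], a sequence of random elements of $D[0,1]$ that satisfies (9) and has $Y_n(0)=0$ a.s. is tight, and each of its subsequential limits has continuous paths. Every such limit has the Gaussian finite-dimensional distributions found above. Hence $Y_n\Rightarrow Y$, and the theorem is proved. ∎

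**Remark.** Inequality (8) contains the lemma of [3], in whose notation $\tau=\sigma^2$. It gives the explicit exponents $\theta_1=1/6$ and $\theta_2=1$, for all $n$ and without the restriction $\tau<\varepsilon_0/\sqrt n$. Condition (3) is what makes (5) uniform in $l$, and so allows the blocks to be adjacent. The argument as given does not reach the weaker condition $\sum_j\rho(2^j)<\infty$ of [4].
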